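\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\copt}{C_{\mathrm{opt}}}
\newcommand{\ccut}{C_{\mathrm{cut}}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1.}}}

\title{Short Proofs for Topology-aware Intersection,\\ Cartesian Product and Sorting on Symmetric Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Koutris and Blanas studied three data processing tasks on a tree network whose links have arbitrary symmetric bandwidths, when the amount of input at every node is known. They showed that set intersection can be computed in one round within logarithmic factors of the optimal bit cost. They also showed that the optimal tuple cost can be matched within a constant factor for the cartesian product of two sets of equal size, and for sorting $N\ge 4p^2\ln(pN)$ elements on $p$ compute nodes.

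We give short proofs of all three results, lower bounds included, in the same model. We root the tree at a centroid of the data and list it in depth-first order, so that the lighter side of every edge becomes an interval. For intersection we hash to the nearest position in a residue class. For the product we cut a space-filling curve into consecutive pieces. For sorting we use a sample sort, which takes two rounds in place of four. The only external result we use is the Chernoff bound.
\end{abstract}

\section{Introduction}

The Massively Parallel Computation (MPC) model~\cite{BKS} treats all machines and all connections alike. In a real cluster, links differ in speed, many machines share one link, and the input is spread unevenly. The model of Blanas, Koutris and Sidiropoulos~\cite{BlKS} accounts for this by describing the network as a graph and charging each round for its most congested link.

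Hu, Koutris and Blanas~\cite{HKB} gave algorithms and lower bounds in this model for set intersection, cartesian product and sorting on symmetric trees. Their main result, summarized in their Table~1, is that these algorithms are optimal or nearly optimal for every choice of the bandwidths and of the local input sizes. Each task has its own construction there: a balanced partition of the tree, a recursive packing of squares, and a proportional redistribution with controlled rounding errors.

\head{Our contributions}
We prove the whole of this result (Theorems~2, 5 and~7 of~\cite{HKB}, in the numbering of the arXiv version) without these constructions. Table~\ref{tab} lists the guarantees. Throughout, the network is a symmetric tree, the local cardinalities are public, and a tuple with several destinations is charged once on each link it uses. Section~\ref{sec:model} states the conventions in full.

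\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|l|l}
\hline
Task & Algorithm & Rounds & Ratio to the optimum & Setting\\
\hline
Intersection & randomized & 1 & $O(\log N\log|V|)$ w.p.\ $1-|V|^{-c}$ & bits; polynomial domain\\
Product & deterministic & 1 & $32$ & tuples; $|R|=|S|$\\
Sorting & randomized & 2 & $60$ w.p.\ $1-1/N$ & tuples; $N\ge4p^2\ln(pN)$\\
\hline
\end{tabular}
\caption{Guarantees for $N$ input elements on a symmetric tree with node set $V$ and $p$ compute nodes. Here $c>0$ is any constant.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Set Intersection} (Section~\ref{sec:int}).
The proof in~\cite{HKB} divides the edges into two classes, builds a partition with four properties, and bounds the traffic case by case. We number the input positions and hash modulo the size of the smaller set. One calculation then covers every edge. For the lower bound, a direct count of transcripts replaces the randomized lower bound for set disjointness.

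\medskip\noindent\textbf{Cartesian Product} (Section~\ref{sec:cp}).
The proof in~\cite{HKB} computes weights in two passes, relates them to minimal covers of the tree, and packs rounded squares recursively. We observe that it suffices to decide \emph{how many} pairs each node outputs. Any such allocation can be realized along the Z-order curve, and every correct algorithm supplies an allocation to compare with.

\medskip\noindent\textbf{Sorting} (Section~\ref{sec:sort}).
As in~\cite{HKB}, nodes with little data first hand it to the other nodes. Any injection between input positions will do for this step, so proportional rounding is unnecessary. In the lower bound, choosing the hard input after the edge removes the case analysis.

\section{The Computational Model}\label{sec:model}

\head{Network Model}
The network is a tree $G=(V,E)$. Every edge consists of two opposite links with the same positive bandwidth. A set $V_C\subseteq V$ of $p\ge2$ \emph{compute nodes} stores and processes data, and the other nodes only forward it.

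\head{Computation}
Compute node $v$ starts with $N_v$ input elements, and $N=\sum_vN_v$. The tree, the bandwidths and the size of each relation at each node are public. Elements come from a domain $\{1,\dots,D\}$ with $D\ge2N$. In a round, every compute node works locally and then sends data to other compute nodes. A tuple sent to several nodes travels along the union of the paths to them and is counted once on each link. The same accounting is used in~\cite{HKB}, for example for the replicated relation in the proof of their Theorem~2.

\head{Cost Model}
A round costs the maximum, over all links, of traffic divided by bandwidth. The costs of the rounds are added. Following~\cite{HKB}, we measure traffic in one of two ways.
\begin{itemize}
\item For intersection we count \emph{bits}, and assume $D=N^{O(1)}$, so that an element with its header takes $O(\log N)$ bits. The bits that cross an edge form the transcript of an ordinary two-party protocol. In particular, silence and timing carry no free information.
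\item For product and sorting we count \emph{tuples}. A node can output only elements that it started with or received. An element with its header counts as one tuple, and any other message counts as at least one.
\end{itemize}

Fix the public data. Given $C$, call a run \emph{good} if it is correct and costs at most $C$. An algorithm \emph{achieves} $C$ if, on every input with the given cardinalities, its run is good with probability at least $3/4$. It may use shared randomness and any number of rounds. Let $\copt$ be the infimum of the achievable values for the task at hand. By the union bound, for any three inputs the coins can be fixed so that all three runs are good.

We use the following Chernoff bounds~\cite[Theorems 4.4 and 4.5]{MU}. If $X$ is a sum of independent $0/1$ variables and has mean $M$, then
\begin{equation}\label{eq:ch}
\Pr[X\ge t]\le2^{-t}\ \text{ for }t\ge6M,\qquad
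\Pr[X\ge2M]\le e^{-M/3},\qquad
\Pr[X\le M/2]\le e^{-M/8}.
\end{equation}

\subsection{Laying Out the Tree}

Once $G$ is rooted, let $T_u$ be the subtree of a non-root node $u$, let $n_u$ be the number of input elements in $T_u$, and let $w_u$ be the bandwidth of the edge above $u$.

\begin{lemma}\label{lem:root}
$G$ can be rooted so that $n_u\le N/2$ for every non-root node $u$.
\end{lemma}
\begin{proof}
Root $G$ anywhere, and take a deepest node whose subtree holds more than $N/2$ elements. Deleting this node leaves components with at most $N/2$ elements each. Make it the root.
\end{proof}

Fix such a root. From now on $u$ ranges over the non-root nodes, and
\[
\ccut=\max_u n_u/w_u .
\]
The \emph{layout order} lists the compute nodes in depth-first order from the root. If we hand out consecutive blocks of integers to the compute nodes in this order, then every $T_u$ receives an interval. All our lower bounds start from the fact that in a good run at most $Cw_u$ units of traffic enter $T_u$ and at most $Cw_u$ leave it.

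\section{Set Intersection}\label{sec:int}

The input consists of two sets $R$ and $S$, where we may assume $1\le m=|R|\le|S|$. Every element of $R\cap S$ must be output by some node, and nothing else may be output. Put $\mu_u=\min\{m,n_u\}$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:int-lb}
On a symmetric tree, set intersection has bit cost $\copt\ge\frac1{80}\max_u\mu_u/w_u$.
\end{theorem}

\begin{proof}
Take an algorithm that achieves $C$ and a node $u$ with $\mu_u\ge1$. Alice simulates $T_u$ and Bob simulates the rest. In a good run they exchange at most $t=\lfloor2Cw_u\rfloor$ bits. Suppose Alice holds $r$ elements of $R$ and $s$ of $S$, and Bob holds $r'$ and $s'$. Then
\[
\min\{r,s'\}+\min\{r',s\}=\min\{r+r',\ r+s,\ r'+s',\ s+s'\}=\mu_u .
\]
So for some $k\ge\mu_u/2$ we can pick $k$ elements of one relation at Alice and $k$ of the other at Bob. Given $x,y\in\{0,1\}^k$, let the $i$-th of these be $2i-x_i$ for Alice and $2i-y_i$ for Bob. Give all remaining elements fixed distinct values above $2k$. Then $R\cap S=\{2i-x_i:x_i=y_i\}$.

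First, $t\ge1$. Fix coins that are good for $(x,y)=(0^k,0^k)$, $(0^k,1^k)$ and $(1^k,0^k)$. On the first input some player outputs an element. If $t=0$, that player still does so when the other player's vector is $1^k$, although the intersection is then empty.

Next, draw $x,y$ uniformly and independently. By averaging, fix the coins so that the run is good with probability at least $3/4$. By symmetry, $|R\cap S|\ge k/2$ with probability at least $1/2$. Hence, with probability at least $1/4$, the run is good and some player outputs at least $k/4$ elements. Now fix a string $\tau$ of at most $t$ bits. The set that Alice would output after transcript $\tau$ is a function of $x$. If it has at least $k/4$ elements, then it lies in $R\cap S$ with probability at most $2^{-k/4}$ over $y$, because each element prescribes a bit of $y$. The same holds for Bob. A union bound over the strings $\tau$ and the two players gives
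\[
1/4\le2^{t+1}\cdot2\cdot2^{-k/4}.
\]
Thus $k/4\le t+4\le5t$, and $\mu_u\le2k\le40t\le80Cw_u$.
\end{proof}

\subsection{Algorithm on a Symmetric Tree}

Hand out the \emph{slots} $1,\dots,N$ in layout order, $N_v$ of them to node $v$, which places one of its elements in each. The slots of $T_u$ form an interval $I_u$ of length $n_u$. Sending to a slot means sending to its owner. As in~\cite{HKB}, the nodes share a fully random hash function; ours is a uniform $h:\{1,\dots,D\}\to\mathbb Z_m$.

\head{The Algorithm}
Send each $a\in R$ to \emph{every} slot congruent to $h(a)$ modulo $m$. Send each $a\in S$ to the \emph{nearest} such slot, measured from its own slot, with ties broken to the left. Each node outputs the values that it received from both relations.

\begin{theorem}\label{thm:int}
On a symmetric tree, the algorithm computes $R\cap S$ in one round. For a domain of polynomial size and any $0<\delta<1$, its bit cost is $O(\log N\cdot\log(|V|/\delta))\cdot\copt$ with probability at least $1-\delta$.
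\end{theorem}

\begin{proof}
If $a\in R\cap S$, the slot that receives its $S$-copy also receives its $R$-copy. So the output is always correct.

Any $m$ consecutive slots contain every residue, so an element of $S$ moves by fewer than $m$ slots. Fix $u$. If $n_u=0$, nothing crosses the edge above $u$, so assume $\mu_u\ge1$.

An element that leaves $T_u$ starts in $I_u$. It also belongs to $R$ or lies in the first $m$ or last $m$ slots of $I_u$. Hence at most $\min\{n_u,3m\}\le3\mu_u$ elements leave.

An element that enters $T_u$ belongs to $R$ or lies in the $m$ slots on either side of $I_u$. This gives at most $3m$ candidate values, which do not depend on $h$. A candidate $a$ can enter only if $h(a)$ is one of the $\mu_u$ residues that occur in $I_u$. The number $X$ of such candidates is a sum of independent indicators with mean at most $3m\cdot\mu_u/m=3\mu_u$. By~\eqref{eq:ch},
\[
X\le18\mu_u+\log_2(|V|/\delta)
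\]
with probability at least $1-\delta/|V|$. Each value occurs at most once in each relation, so at most $2X$ elements enter.

By a union bound, with probability at least $1-\delta$ the edge above every $u$ carries $O(\mu_u\log(|V|/\delta))$ elements of $O(\log N)$ bits each. Now apply Theorem~\ref{thm:int-lb}.
\end{proof}

\head{Remark}
Taking $\delta=|V|^{-c}$ gives the ratio $O(\log N\log|V|)$ of~\cite{HKB}. Like their algorithm, this one never looks at the bandwidths.

\section{Cartesian Product}\label{sec:cp}

Here $|R|=|S|=m=N/2$, and every pair in $R\times S$ must be output by a node that holds both of its elements.

\subsection{Lower Bound}

An \emph{allocation} is a vector $(a_v)_{v\in V_C}$ of nonnegative integers with sum $m^2$. Write $A_u$ for the sum of $a_v$ over the compute nodes of $T_u$, and define
\[
\lambda=\min_{\text{allocations}}\ \max_u\frac{\sqrt{A_u}}{w_u}.
\]
The next proof uses the two counting arguments of~\cite[Theorems 3 and 4]{HKB}, but records their outcome as an allocation.

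\begin{theorem}\label{thm:cp-lb}
On a symmetric tree, the cartesian product with $|R|=|S|$ has tuple cost $\copt\ge\frac12\max\{\ccut,\lambda\}$.
\end{theorem}

\begin{proof}
Consider a correct run of cost at most $C$. Suppose $T_u$ starts with $r$ elements of $R$ and $s$ of $S$, so that $r+s=n_u\le m$. Either all these $r$ elements leave $T_u$, or one of them never does. In the second case, all $m-s\ge r$ outside elements of $S$ must enter $T_u$ to meet it. In both cases $r\le Cw_u$. Likewise $s\le Cw_u$, and so $\ccut\le2C$.

It follows that $T_u$ sees at most $2Cw_u$ elements of each relation during the run, and outputs at most $(2Cw_u)^2$ distinct pairs. Credit each pair to one node that outputs it. This gives an allocation with $\sqrt{A_u}\le2Cw_u$ for all $u$, so $\lambda\le2C$.
\end{proof}

\subsection{Algorithm on a Symmetric Tree}

For an integer $z\ge0$, let $\row(z)$ be the number formed by the binary digits of $z$ in even positions, and $\col(z)$ the number formed by those in odd positions. This is Morton's Z-order~\cite{Morton}. We need two standard properties.

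\begin{lemma}\label{lem:z}
Every pair $(i,j)$ with $0\le i,j<m$ equals $(\row(z),\col(z))$ for some $z<4m^2$. On an interval of $\ell$ integers, each of $\row$ and $\col$ takes at most $4\sqrt\ell$ values.
\end{lemma}

\begin{proof}
Choose $b$ with $m\le2^b<2m$. Interleaving the digits of $i$ and $j$ gives $z<4^b<4m^2$. For the second claim, let $\ell\ge1$ and choose $k$ with $\ell\le4^k<4\ell$. The interval meets at most two blocks of the form $[q4^k,(q+1)4^k)$. Inside a block, only the last $k$ digits of $\row$ and of $\col$ vary. So each takes at most $2\cdot2^k<4\sqrt\ell$ values.
\end{proof}

\head{The Algorithm}
Fix an allocation that attains $\lambda$; it depends only on public data. Hand out the integers $0,\dots,4m^2-1$ in layout order, $4a_v$ of them to node $v$. Using the public cardinalities, number the elements of each relation from $0$ to $m-1$. Send element $i$ of $R$ to all nodes that own some $z$ with $\row(z)=i$. Send element $j$ of $S$ to all nodes that own some $z$ with $\col(z)=j$. For each $z$ with $\row(z),\col(z)<m$, the owner of $z$ outputs the corresponding pair.

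\begin{theorem}\label{thm:cp}
On a symmetric tree with $|R|=|S|$, the algorithm computes $R\times S$ deterministically in one round, with tuple cost at most $32\,\copt$.
\end{theorem}

\begin{proof}
Every pair is output, by Lemma~\ref{lem:z}. At most $n_u$ elements leave $T_u$. The nodes of $T_u$ own an interval of $4A_u$ integers, so by the same lemma at most $2\cdot4\sqrt{4A_u}\le16\lambda w_u$ elements enter. The cost is therefore at most $\max\{\ccut,16\lambda\}$. Now apply Theorem~\ref{thm:cp-lb}.
\end{proof}

\subsection{Discussion}

The two remarks below are not needed for Theorem~\ref{thm:cp}.

\head{Finding the allocation}
Local computation is free in the model, but polynomial time suffices. To test whether $\lambda\le L$, work bottom-up. Put $g(x)=\infty$ at a compute node $x$, and at any other node put
\[
g(x)=\sum_{u\text{ child of }x}\min\{\lfloor L^2w_u^2\rfloor,\ g(u)\}.
\]
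By induction, $g(x)$ is the largest total that can be allocated in the subtree of $x$ while keeping $\sqrt{A_u}\le Lw_u$ for all $u$ strictly below $x$. So $\lambda\le L$ exactly when $g$ is at least $m^2$ at the root, and splitting $m^2$ top-down then gives the allocation. Since $\lambda=\sqrt j/w_u$ for some $u$ and some integer $0\le j\le m^2$, a binary search on $j$ for each $u$ finds $\lambda$.

\head{The cover bound}
Let $U$ be a set of non-root nodes whose subtrees together contain all compute nodes. An allocation attaining $\lambda$ satisfies $m^2\le\sum_{u\in U}A_u\le\lambda^2\sum_{u\in U}w_u^2$. Theorem~\ref{thm:cp-lb} thus gives $\copt\ge\frac N4(\sum_{u\in U}w_u^2)^{-1/2}$, which recovers Theorem~4 of~\cite{HKB}.

\section{Sorting}\label{sec:sort}

The input is a set $R$ of $N$ elements. A \emph{target order} of the compute nodes is fixed in advance by a depth-first traversal of $G$ from an arbitrary node; it may differ from the layout order. Each element must end at one node, and earlier nodes must hold smaller elements than later nodes. As in~\cite{HKB}, a node may end up empty. For every edge, the compute nodes on one of its two sides are consecutive in the target order.

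\subsection{Lower Bound}

The idea of separating even ranks from odd ranks is taken from~\cite{HKB}.

\begin{theorem}\label{thm:sort-lb}
On a symmetric tree, sorting has tuple cost $\copt\ge\ccut/4$.
\end{theorem}

\begin{proof}
Take an algorithm that achieves $C$ and a node $u$ with $n_u\ge1$. In a good run at most $t=\lfloor2Cw_u\rfloor$ tuples cross the edge above $u$. Both sides of this edge hold input. Let $W$ be a side that is consecutive in the target order.

First, $t\ge1$. Take two inputs that agree outside $W$, such that $W$ holds the smallest elements in the first and the largest in the second. Fix coins that are good for both. If $t=0$, all elements stay on their own side, and an element outside $W$ ends at the same node in both runs. That node would have to come both after $W$ and before $W$.

Next, let $R=\{1,\dots,N\}$, and let $T_u$ start with $2,4,\dots,2n_u$. This is possible because $n_u\le N/2$. In a good run, the set $B$ of elements that end in $T_u$ is an interval of $R$ or the complement of one. So at most one $i\le n_u$ has $2i-1\notin B$ and $2i\in B$. For every other $i\le n_u$, either $2i-1$ entered $T_u$ or $2i$ left it. Hence $n_u\le t+1\le2t\le4Cw_u$.
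\end{proof}

\subsection{A Two-round Algorithm}

Call a compute node $v$ \emph{heavy} if $N_v\ge N/(2p)$, and \emph{light} otherwise. Give each node $N_v$ slots, one for each of its elements. The light nodes own fewer than $N/2$ slots, so we can fix a public injection from their slots to the slots of the heavy nodes. For heavy $v$, put $k_v=\lceil4N_v/p\rceil$.

\begin{description}
\item[Round 1:] Every node samples each of its elements independently with probability $1/p$, and sends a copy of each sample to all heavy nodes. The light nodes also move all their elements along the injection.
\item[Round 2:] The samples $z_1<\dots<z_s$ define $s+1$ buckets $[z_j,z_{j+1})$, where $z_0=-\infty$ and $z_{s+1}=+\infty$. In target order, each heavy node $v$ is assigned the next $k_v$ buckets, or as many as remain. The last heavy node also gets any leftover buckets. Every heavy node computes this assignment. It sends its own elements, and those moved to it, to the owners of their buckets. Each owner sorts locally.
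\end{description}

\subsection{Analysis}

\begin{theorem}\label{thm:sort}
On a symmetric tree, the algorithm sorts $R$ in two rounds. If $N\ge4p^2\ln(pN)$, its tuple cost is at most $60\,\copt$ with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
The buckets are assigned in target order, so the output is always correct. For heavy $v$ we have $N_v/p\ge2\ln(pN)\ge1$, and hence $k_v\le5N_v/p$. Consider two events:
\begin{enumerate}
\item[(a)] $s\le2N/p$;
\item[(b)] for every heavy $v$, any $10N_v$ elements of consecutive ranks include more than $5N_v/p$ samples.
\end{enumerate}
The mean of $s$ is $N/p\ge8\ln(pN)$, so by~\eqref{eq:ch} event (a) fails with probability at most $(pN)^{-8/3}$. Event (b) involves at most $pN$ counts, each with mean $10N_v/p\ge20\ln(pN)$. So it fails with probability at most $pN\cdot(pN)^{-5/2}$. The total is at most $2(pN)^{-3/2}\le1/N$. Assume that both events hold.

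In each round, node $v$ sends at most $2N_v$ tuples, counting a tuple with several destinations once. Light nodes receive nothing. In Round~1, a heavy node $v$ receives at most $N_v+2N/p\le5N_v$ tuples.

For Round~2, the heavy nodes start with more than $N/2$ elements, so $\sum_vk_v>2N/p\ge s$ and no bucket is left over. Each bucket contains at most one sample. Thus the elements assigned to $v$ have consecutive ranks and include at most $k_v\le5N_v/p$ samples. By (b), there are fewer than $10N_v$ of them.

Summing over the nodes of $T_u$, each link above $u$ carries at most $5n_u$ tuples in Round~1 and at most $10n_u$ in Round~2. The cost is therefore at most $15\,\ccut$. Now apply Theorem~\ref{thm:sort-lb}.
\end{proof}

\section{Related Work}

The closest work is~\cite{HKB}. The results are theirs, apart from the explicit constants and the smaller number of rounds for sorting, and so are several of the ideas we use. The root in Lemma~\ref{lem:root} is the classical weighted centroid, which they obtain for the cartesian product by orienting the edges. Replicating the smaller relation while hashing the larger one locally is their plan for intersection; our residue classes take the place of their partition. The sorting algorithm keeps their use of heavy and light nodes and of shares proportional to the input sizes.

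Hu and Koutris~\cite{HK} later generalized the intersection and product protocols to binary joins with skew on symmetric trees. Frisk and Koutris~\cite{FK} study conjunctive queries on a star of heterogeneous machines, and place hyperrectangles by rounding to powers of two and merging. We do not reprove the results of these two papers.

Dividing a product space along a space-filling curve is a known technique. Zhang, Chen and Wang~\cite{ZCW} use the Hilbert curve for theta-joins in MapReduce. Partitioning a square into regions with prescribed areas and small projections is also a standard problem in heterogeneous matrix multiplication, where such curves have been used too; see~\cite{Beaumont}. What we use here is that, in depth-first order, a single curve serves all subtrees at once. Sorting by sampled splitters goes back to Frazer and McKellar~\cite{FM}, and its TeraSort form is analyzed by Tao, Lin and Xiao~\cite{TLX}. Fixing the coins and counting transcripts, as in Theorem~\ref{thm:int-lb}, is a standard method~\cite{KN}. It suffices here because the task is to list the intersection; the argument gives no bound for merely deciding whether it is empty.

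\section{Conclusion}

We have reproved the guarantees of Hu, Koutris and Blanas on symmetric trees from two properties of a layout: every proper subtree holds at most half of the input, and every subtree occupies an interval. It would be interesting to know whether the same layout shortens the analysis of general binary joins, and whether the condition $N\ge4p^2\ln(pN)$ for sorting can be dropped while keeping a constant ratio and a constant number of rounds.

\begin{thebibliography}{99}\small

\bibitem{BKS} P.~Beame, P.~Koutris and D.~Suciu. Communication steps for parallel query processing. In \emph{PODS}, 2013.

\bibitem{Beaumont} O.~Beaumont, B.~A. Becker, A.~DeFlumere, L.~Eyraud-Dubois, T.~Lambert and A.~Lastovetsky. Recent advances in matrix partitioning for parallel computing on heterogeneous platforms. \emph{IEEE Trans. Parallel Distrib. Syst.}, 30(1), 2019.

\bibitem{BlKS} S.~Blanas, P.~Koutris and A.~Sidiropoulos. Topology-aware parallel data processing: models, algorithms and systems at scale. In \emph{CIDR}, 2020.

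\bibitem{FM} W.~D. Frazer and A.~C. McKellar. Samplesort: a sampling approach to minimal storage tree sorting. \emph{J. ACM}, 17(3), 1970.

\bibitem{FK} S.~Frisk and P.~Koutris. Parallel query processing with heterogeneous machines. arXiv:2501.08896, 2025.

\bibitem{HK} X.~Hu and P.~Koutris. Topology-aware parallel joins. \emph{Proc. ACM Manag. Data}, 2(2), Article 97, 2024.

\bibitem{HKB} X.~Hu, P.~Koutris and S.~Blanas. Algorithms for a topology-aware massively parallel computation model. In \emph{PODS}, pages 199--214, 2021. arXiv:2009.11463.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{Morton} G.~M. Morton. A computer oriented geodetic data base and a new technique in file sequencing. Technical report, IBM, Ottawa, 1966.

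\bibitem{TLX} Y.~Tao, W.~Lin and X.~Xiao. Minimal MapReduce algorithms. In \emph{SIGMOD}, 2013.

\bibitem{ZCW} X.~Zhang, L.~Chen and M.~Wang. Efficient multi-way theta-join processing using MapReduce. \emph{Proc. VLDB Endow.}, 5(11), 2012. arXiv:1208.0081.

\end{thebibliography}
\end{document}
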